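\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\begin{document}

\title{A Short Proof of the Connectivity and Robustness Laws for Uniform and Nearly Uniform Random Intersection Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a random intersection graph, each of $n$ nodes draws a set of objects from a pool of size $P_n$, and nodes whose sets meet are adjacent. For fixed $k$ and tightly concentrated set sizes, Zhao, Ya\u{g}an and Gligor found the limiting probability of $k$-connectivity and a zero--one law for $k$-robustness. We give one short, self-contained proof of all six of their theorems. It counts the node sets in which every member has fewer than $k$ neighbors outside the set. We show that if each node draws $K_n\ge2$ objects uniformly and $nK_n^2/P_n-\ln n-(k-1)\ln\ln n\to\alpha^*\in[-\infty,\infty]$, then the probabilities of minimum degree at least $k$, of $k$-connectivity and of $k$-robustness all tend to $\exp(-e^{-\alpha^*}/(k-1)!)$. The binomial and general models follow, under those authors' conditions on the pool size and on the variance of the set size, respectively. The proof thus also gives the limiting probability of $k$-robustness, which they left open, and replaces their growth conditions on $K_n$ by $K_n\ge2$.
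\end{abstract}

\section{Introduction}

\subsection{Background}

Random intersection graphs go back to Karo\'nski, Scheinerman and Singer-Cohen \cite{KSS}. In the \emph{general} model $G(n,P_n,\mathcal D_n)$ \cite{GJ}, there are $n$ nodes and a pool of $P_n$ objects. Independently of the others, each node $v$ samples a size from a distribution $\mathcal D_n$ on $\{0,1,\dots,P_n\}$ and receives a uniformly random subset $S_v$ of the pool of that size. Distinct nodes $v$ and $w$ are adjacent when $S_v\cap S_w\ne\emptyset$.

Two cases have their own names. In the \emph{binomial} model $G_b(n,P_n,p_n)$, the size is binomial with parameters $P_n$ and $p_n$. In the \emph{uniform} model $G_u(n,P_n,K_n)$, it always equals $K_n$.

\subsection{Problem Formulation and Applications}

Fix a positive integer $k$. Call a nonempty node set $A$ \emph{weak} if each of its nodes has fewer than $k$ neighbors outside $A$.

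\begin{defn}[$k$-Connectivity]
A graph on more than $k$ nodes is $k$-connected if it stays connected whenever fewer than $k$ nodes are removed.
\end{defn}

\begin{defn}[$k$-Robustness \cite{ZS}]
A graph is $k$-robust if it has no two disjoint weak sets.
\end{defn}

We ask how likely these properties are when $n$ is large. The uniform model describes the secure links in the key predistribution scheme of Eschenauer and Gligor \cite{EG}, where $k$-connectivity means that the network survives $k-1$ sensor failures. Robustness matters for consensus. In a $(2h+1)$-robust network, a local update rule reaches agreement even if each honest node has up to $h$ adversarial neighbors \cite[Theorem 1]{ZFS}.

\subsection{Related Work}

For graphs with independent edges, Erd\H{o}s and R\'enyi \cite{ER} determined the limiting probability of $k$-connectivity. Zhang and Sundaram \cite{ZS} proved the zero--one law for $k$-robustness; see also \cite{ZFS}.

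For the binomial model, Rybarczyk \cite{Ryb2,Ryb3} obtained $k$-connectivity thresholds by coupling with graphs that have independent edges or hyperedges.

For the uniform model, connectivity was studied by Blackburn and Gerke \cite{BG}, Ya\u{g}an and Makowski \cite{YM}, and Rybarczyk \cite{Ryb1}, who found its limiting probability. Bloznelis and Rybarczyk \cite{BR} treated $k$-connectivity for small sets, namely $K_n=O((\ln n)^{1/5})$ according to the account in \cite{ZYG3}. Zhao, Ya\u{g}an and Gligor \cite{ZYG2} proved a zero--one law for $k$-connectivity when $P_n=\Omega(n)$.

The closest work is the paper \cite{ZYG} by the last three authors, whose theorems we reprove. Its central result is the $k$-connectivity law for the uniform model. The proof there computes joint degree probabilities, and then imports \cite[Propositions 3 and 4]{ZYG2} to pass from minimum degree to $k$-connectivity. Robustness is handled separately, by a chain of couplings from the general model through the uniform and binomial models to the theorem of \cite{ZS}. An appendix reduces the problem to parameters near the threshold.

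\subsection{Contributions and Organization}

Our contributions are as follows.
\begin{enumerate}
\item[i)] We prove Theorems 1--6 of \cite{ZYG} together, by counting weak sets. The proof needs no analysis of vertex separators, no comparison with Erd\H{o}s--R\'enyi graphs, and no earlier result on random intersection graphs. Apart from elementary inequalities, it uses only the Chernoff bound and the method of moments.
\item[ii)] Under the hypotheses of Theorems \ref{thm:b}--\ref{thm:g} below, the same count gives the limiting probability of $k$-robustness, which \cite{ZYG} poses as a problem.
\item[iii)] For the uniform model, we need only $K_n\ge2$.
\end{enumerate}

Several ingredients are borrowed. A union bound over weak sets is used for independent edges in \cite[Lemma 4]{ZFS}, where it is also noted to yield $k$-connectivity. Conditioning on the objects held by a node set is standard \cite{YM,ZYG2}, and counting repeated draws is familiar from proofs of expansion in random graphs. For a fixed number of nodes, \cite[Section VI]{ZYG} uses an exponential moment of the number of objects held, together with a split by the size of the neighborhood; Lemma \ref{lem:fixed} follows that plan. The passage between models is the coupling of \cite{BJR}, applied as in \cite{ZYG}.

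The simplification comes from Lemma \ref{lem:small}. By truncating the exponential moment at a level that depends on the size of the node set, we get a single bound for all sizes up to a constant fraction of $n$. Dominated convergence then lets the minimum degree computation settle robustness too.

Section \ref{sec:res} states the results and Section \ref{sec:lem} the lemmas. Section \ref{sec:bg} deduces Theorems \ref{thm:b} and \ref{thm:g} from Theorem \ref{thm:u}, which is proved in Section \ref{sec:u}. Section \ref{sec:pl} proves the lemmas, and Section \ref{sec:con} concludes.

\section{The Results}\label{sec:res}

The integer $k\ge1$ is fixed, limits are taken as $n\to\infty$, and hypotheses need only hold for large $n$. In each theorem, $\alpha_n$ is a real sequence with a limit $\alpha^*\in[-\infty,\infty]$. Put
\[
L_k(\alpha^*)=
\begin{cases}
0,&\alpha^*=-\infty,\\
1,&\alpha^*=\infty,\\
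\exp\big(-e^{-\alpha^*}/(k-1)!\big),&\alpha^*\text{ finite}.
\end{cases}
\]
The \emph{three properties} are minimum degree at least $k$, $k$-connectivity, and $k$-robustness. Adding edges preserves each of them.

\subsection{Asymptotically Exact Probabilities}

\begin{thm}[Binomial model]\label{thm:b}
Let
\[
p_n^2P_n=\frac{\ln n+(k-1)\ln\ln n+\alpha_n}{n}.
\]
If $P_n=\omega(n(\ln n)^5)$, then $G_b(n,P_n,p_n)$ has each of the three properties with probability tending to $L_k(\alpha^*)$. When $\alpha^*=\pm\infty$, the condition $P_n=\Omega(n(\ln n)^5)$ suffices.
\end{thm}

\begin{thm}[Uniform model]\label{thm:u}
Let
\[
\frac{K_n^2}{P_n}=\frac{\ln n+(k-1)\ln\ln n+\alpha_n}{n}.
\]
If $2\le K_n\le P_n$, then $G_u(n,P_n,K_n)$ has each of the three properties with probability tending to $L_k(\alpha^*)$.
\end{thm}

\begin{thm}[General model]\label{thm:g}
Let $X_n$ have distribution $\mathcal D_n$ and mean $\mu_n$, and let
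\[
\frac{\mu_n^2}{P_n}=\frac{\ln n+(k-1)\ln\ln n+\alpha_n}{n}.
\]
If $\mu_n\ge2$ and $\mathrm{Var}[X_n]=o\big(\mu_n^2/(n(\ln n)^2)\big)$, then $G(n,P_n,\mathcal D_n)$ has each of the three properties with probability tending to $L_k(\alpha^*)$.
\end{thm}

\subsection{A Discussion of Parameter Conditions}

For $i=1,2,3$, Theorem $i$ above contains Theorems $i$ and $i+3$ of \cite{ZYG}. The conditions on the pool size and the variance are the ones used there. That paper also requires $K_n$ and $\mu_n$ to be $\Omega(\sqrt{\ln n})$ for connectivity and $\Omega((\ln n)^3)$ for robustness, and it leaves open whether the conditions on $K_n$ can be relaxed.

The condition $K_n\ge2$ cannot be dropped. For example, $G_u(n,2,1)$ has $\alpha_n\to\infty$ but is connected with probability $2^{1-n}$.

\section{Auxiliary Lemmas}\label{sec:lem}

From now on we usually omit the subscript $n$. Let $Y_a$ be the number of weak sets of size $a$, and let $W_a$ be the number of those that contain an edge. Then $Z=Y_1$ is the number of nodes of degree less than $k$.

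\subsection{Weak Sets and the Three Properties}

Part (a) of the first lemma is known \cite{ZS}.

\begin{lem}\label{lem:det}
The following hold in every graph on $n>k$ nodes.
\begin{enumerate}
\item[(a)] $k$-robustness implies $k$-connectivity, which implies $Z=0$.
\item[(b)] $Y_a-W_a\le\binom Za\le Y_a$ for every $a\ge1$.
\item[(c)] If $Z=0$ and the graph is not $k$-robust, then $W_a\ge1$ for some $a\le n/2$.
\end{enumerate}
\end{lem}

\subsection{Weak Sets in the Uniform Model}

The remaining lemmas concern $G_u(n,P,K)$ with $K\ge2$. Write
\[
d=\frac{nK^2}{P},\qquad \lambda=\frac{n\,d^{k-1}e^{-d}}{(k-1)!}.
\]

\begin{lem}[Small sets]\label{lem:small}
There are constants $C>0$ and $\varepsilon\in(0,1/4]$, depending only on $k$, such that whenever $d\ge2$ and $1\le a\le\varepsilon n$,
\[
\EE[Y_a]\le\Big(\frac{C\lambda}{a}+\sqrt{\frac an}\,\Big)^a .
\]
\end{lem}

\begin{lem}[Sets of fixed size]\label{lem:fixed}
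If $d\to\infty$ and $d\le\frac32\ln n$, then for every fixed $a\ge1$,
\[
\EE[W_a]=o(\lambda^a)\qquad\text{and}\qquad\EE[Y_a-W_a]\sim\lambda^a/a!.
\]
\end{lem}

\begin{lem}[Large sets]\label{lem:large}
If $d\to\infty$ and $\varepsilon\in(0,1/4]$ is fixed, then with probability $1-o(1)$ no weak set has size in $(\varepsilon n,n/2]$.
\end{lem}

\section{Establishing Theorems \ref{thm:b} and \ref{thm:g}}\label{sec:bg}

Give each node an independent uniformly random ordering of the pool, and let $S_v$ be the initial segment whose length is the size sampled by $v$. Longer segments can only add edges. In particular, the probability of each of the three properties is nondecreasing in $K$ for $G_u$, and in $p$ for $G_b$.

Let $X$ be the set size and $\mu$ its mean. In both theorems, $n\mu^2/P=\ln n+(k-1)\ln\ln n+\alpha_n$. Suppose that $\mu\ge2$ and that
\begin{equation}\label{eq:conc}
n\,\PP\big[|X-\mu|>\eta\mu\big]\to0
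\end{equation}
for some positive $\eta=o(1/\ln n)$. If $\alpha^*=\pm\infty$, we allow $\eta=O(1/\ln n)$.

Let $K_-$ and $K_+$ be the least and greatest integers in $[(1-\eta)\mu,(1+\eta)\mu]\cap[0,P]$. For large $n$ they exist by (\ref{eq:conc}), and they are at least $2$. With probability $1-o(1)$ all $n$ sizes lie between them. The graph then contains $G_u(n,P,K_-)$ and is contained in $G_u(n,P,K_+)$. Moreover,
\[
\frac{nK_\pm^2}{P}-\ln n-(k-1)\ln\ln n=\alpha_n+O\big(\eta(\ln n+|\alpha_n|)\big)\to\alpha^*.
\]
Theorem \ref{thm:u} gives the limit $L_k(\alpha^*)$ for both uniform graphs, and hence for the graph between them. It remains to choose $\eta$.

\subsection{The Proof of Theorem \ref{thm:b}}

We may assume that $np^2P\ge\frac12\ln n$. For large $n$ this can fail only if $\alpha^*=-\infty$. In that case we raise $p$ until equality holds, which keeps $\alpha_n\to-\infty$ and does not decrease the probabilities.

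Now $\mu=pP\ge\sqrt{P\ln n/(2n)}$. Thus $\mu$ is $\omega((\ln n)^3)$ or $\Omega((\ln n)^3)$, according to the hypothesis on $P$, and $\eta=\sqrt{6\ln n/\mu}$ is $o(1/\ln n)$ or $O(1/\ln n)$, respectively. The Chernoff bound \cite[Corollary 2.3]{JLR} states that $\PP[|X-\mu|\ge\eta\mu]\le2e^{-\eta^2\mu/3}$ for binomial $X$ and $0<\eta\le1$. The right side is $2n^{-2}$, so (\ref{eq:conc}) holds. \hfill$\blacksquare$

\subsection{The Proof of Theorem \ref{thm:g}}

By hypothesis, $\beta=n(\ln n)^2\,\mathrm{Var}[X]/\mu^2\to0$. Take $\eta=(\beta+1/n)^{1/4}/\ln n$. By Chebyshev's inequality, the left side of (\ref{eq:conc}) is at most $\beta/\sqrt{\beta+1/n}\le\sqrt\beta\to0$. \hfill$\blacksquare$

\section{The Proof of Theorem \ref{thm:u}}\label{sec:u}

Since $d=\ln n+(k-1)\ln\ln n+\alpha_n$, we have
\begin{equation}\label{eq:lam}
\lambda=\frac{e^{-\alpha_n}}{(k-1)!}\Big(\frac d{\ln n}\Big)^{k-1}.
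\end{equation}
Whenever Lemma \ref{lem:fixed} applies, Lemma \ref{lem:det}(b) gives
\begin{equation}\label{eq:mom}
\EE\binom Za\sim\frac{\lambda^a}{a!}\qquad\text{for every fixed }a\ge1.
\end{equation}

\subsection{Minimum Degree}

We first show that $\PP[Z=0]\to L_k(\alpha^*)$.

If $\alpha^*$ is finite, then $\lambda\to\lambda^*=e^{-\alpha^*}/(k-1)!$. The method of moments \cite[Corollary 6.8]{JLR} states that a sum of indicators whose $a$th factorial moment tends to $(\lambda^*)^a$ for every $a$ converges in distribution to a Poisson variable of mean $\lambda^*$. So (\ref{eq:mom}) gives $\PP[Z=0]\to e^{-\lambda^*}$.

If $\alpha^*=\infty$, then $\lambda\le e^{-\alpha_n}(2+\alpha_n)^{k-1}\to0$. Lemma \ref{lem:small} with $a=1$ gives $\EE[Z]\to0$.

If $\alpha^*=-\infty$, we may assume that $d\ge\frac18\ln n$. Otherwise, raise $K$ one unit at a time until this holds, as it does when $K=P$. A step multiplies $d$ by at most $4$, so the new $d$ is below $\frac12\ln n$ and still $\alpha_n\to-\infty$. Raising $K$ does not decrease $\PP[Z=0]$. Now $\lambda\to\infty$ by (\ref{eq:lam}). By (\ref{eq:mom}) with $a=1,2$, we have $\EE[Z]\sim\lambda$ and $\mathrm{Var}[Z]=o(\lambda^2)$. Chebyshev's inequality gives $\PP[Z=0]\to0$.

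\subsection{Robustness and Connectivity}

By Lemma \ref{lem:det}(a), it remains to show that $\PP[Z=0\text{ and the graph is not $k$-robust}]\to0$. This is already proved when $\alpha^*=-\infty$. In the other cases, $d\to\infty$ and $\lambda$ is bounded by some constant $\Lambda$. Take $\varepsilon$ from Lemma \ref{lem:small}. By Lemmas \ref{lem:det}(c) and \ref{lem:large}, the probability in question is at most
\[
\sum_{1\le a\le\varepsilon n}\EE[W_a]+o(1).
\]
For fixed $a$, the term $\EE[W_a]$ tends to $0$. This follows from Lemma \ref{lem:fixed} if $\alpha^*$ is finite, and from Lemma \ref{lem:small} if $\alpha^*=\infty$. Lemma \ref{lem:small} also bounds the $a$th term by $(C\Lambda/a+1/2)^a$, which is summable and does not depend on $n$. By dominated convergence, the sum tends to $0$. \hfill$\blacksquare$

\section{Establishing Lemmas in Section \ref{sec:lem}}\label{sec:pl}

\subsection{The Proof of Lemma \ref{lem:det}}

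If removing fewer than $k$ nodes disconnects the graph, then any two of the remaining components are disjoint weak sets. If a node has degree less than $k$, then removing its neighbors disconnects the graph. This proves (a).

Every nonempty set of nodes of degree less than $k$ is weak, and every weak set containing no edge consists of such nodes. This proves (b). Of two disjoint weak sets, one has size at most $n/2$, and it must contain an edge if $Z=0$. This proves (c). \hfill$\blacksquare$

\subsection{Revealing the Objects of a Node Set}

The other three lemmas share one construction. Fix a set $A$ of $a$ nodes and a real number $t$ with $0<t\le d$. Put
\[
x=\frac{at}{nK},\qquad z=e^{t/K}.
\]
Let the nodes of $A$ draw their objects in turn, one object at a time, each node sampling without replacement. There are $aK$ draws. Call a draw \emph{wasted} if it repeats an earlier object and fewer than $xP$ distinct objects have appeared before it. Let $R$ be the number of wasted draws, and let $U=\bigcup_{v\in A}S_v$.

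\emph{Wasted draws are rare.} Suppose that $u$ distinct objects have appeared so far and that the current node has drawn $j$ of them. Its next draw is a repeat with probability $(u-j)/(P-j)\le u/P$. So each draw is wasted with probability at most $x$, whatever happened before it. A union bound gives
\begin{equation}\label{eq:tail}
\PP[R\ge r]\le\binom{aK}{r}x^r\qquad(r=0,1,\dots,aK).
\end{equation}
Multiplying by $z^r$ and summing over $r\ge0$, or over $r\ge1$, we obtain
\begin{equation}\label{eq:mgf}
\EE[z^R]\le(1+xz)^{aK},\qquad \EE[z^R\mathbf 1_{R\ge1}]\le(1+xz)^{aK}-1.
\end{equation}

\emph{Few wasted draws force many objects.} Either $|U|\ge xP$, in which case $K|U|/P\ge at/n$, or every repeat was wasted, in which case $|U|=aK-R$ and $K|U|/P=(d/n)(a-R/K)$. In both cases,
\[
\frac{K|U|}{P}\ge y:=\frac tn\Big(a-\frac RK\Big),\qquad\text{where } 0\le y\le\frac{at}{n}.
\]
Given the draws, the nodes outside $A$ are independent, and each such node $w$ satisfies
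\begin{equation}\label{eq:miss}
\PP[w\text{ has no neighbor in }A\mid\text{draws}]\le(1-|U|/P)^K\le e^{-y}.
\end{equation}

\emph{The chance that $A$ is weak.} Let $N$ be the number of nodes outside $A$ that have a neighbor in $A$. If $A$ is weak, then $N\le(k-1)a$. Suppose now that $t\ge2$ and $at^2\le n$, so that $y\le1/t$ and $n-a\ge(1-1/t)n$. Given the draws, $N$ is binomial with $n-a$ trials and success probability $\rho\ge1-e^{-y}\ge(1-1/t)y$. Hence
\[
\EE[t^{-N}\mid\text{draws}]=\big(1-(1-1/t)\rho\big)^{n-a}\le e^{-(1-1/t)^3ny}\le e^{-ny+3a},
\]
where the last step uses $(1-1/t)^3\ge1-3/t$ and $ny\le at$. Since $e^{-ny}=e^{-at}z^R$, Markov's inequality gives
\begin{equation}\label{eq:weak}
\PP[A\text{ is weak}\mid\text{draws}]\le\big(e^3t^{k-1}e^{-t}\big)^az^R
\qquad(2\le t\le d,\ at^2\le n).
\end{equation}

\subsection{The Proof of Lemma \ref{lem:small}}

Put $s=a/n$ and $\tau=2\ln(1/s)$. Choose $\varepsilon\le1/4$ so small that
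\begin{equation}\label{eq:eps}
e^6s\,\tau^{k+1}\le\sqrt s\qquad\text{whenever }0<s\le\varepsilon.
\end{equation}
Then $\tau\ge2$ and $s\tau^2\le1$, so (\ref{eq:weak}) applies with $t=\min\{d,\tau\}$.

If $Kxz\le1$, then $(1+xz)^K\le e$. Otherwise $1+xz\le2Kxz=2st\,e^{t/K}$. Since $2st\le2/t\le1$ and $K\ge2$, in either case
\[
(1+xz)^K\le e+(2st)^Ke^t\le e+4s^2t^2e^t.
\]
Combining this with (\ref{eq:mgf}), (\ref{eq:weak}) and $\binom na\le(e/s)^a$ gives
\[
\EE[Y_a]\le\Big(\frac{e^5t^{k-1}e^{-t}}{s}+4e^4s\,t^{k+1}\Big)^a.
\]
Let $C=e^5(k-1)!$. The first term in the parentheses equals $C\lambda/a$ if $t=d$, and it equals $e^5s\tau^{k-1}$ if $t=\tau$. The second is at most $4e^4s\tau^{k+1}$. Since $e^5+4e^4\le e^6$, the lemma follows from (\ref{eq:eps}). \hfill$\blacksquare$

\subsection{The Proof of Lemma \ref{lem:fixed}}

Fix a set $A$ of size $a$. Implied constants depend only on $a$ and $k$.

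\emph{Sets containing an edge.} Take $t=d$, which is allowed in (\ref{eq:weak}) for large $n$. Then $xP=aK$, so every repeat is wasted, and $A$ contains an edge exactly when $R\ge1$. Also $z\le e^{d/2}\le n^{3/4}$, so $aKxz=a^2dz/n\to0$. By (\ref{eq:mgf}) and (\ref{eq:weak}),
\[
\EE[W_a]\le n^a\big(e^3d^{k-1}e^{-d}\big)^a\big(e^{aKxz}-1\big)=o(\lambda^a).
\]

\emph{Sets containing no edge.} Put $q=K^2/P=d/n$. The sets $S_v$, $v\in A$, are pairwise disjoint with probability at least $1-\binom a2q=1-o(1)$. Condition on any such choice of them.

An outside node holds a given object with probability $K/P$, and two given objects with probability at most $(K/P)^2$. By the Bonferroni inequalities, it is adjacent to a given node of $A$ with probability $q+O(q^2)$, and to two given nodes of $A$ with probability at most $q^2$. So it has no neighbor in $A$ with probability $\rho_0=1-aq+O(q^2)$, and a given node is its only neighbor in $A$ with probability $\rho_1=q+O(q^2)$. Since $nq^2\to0$, we have $\rho_0^{\,n-a-j}\sim e^{-ad}$ for every fixed $j$.

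Let $h=(k-1)a$, and recall that $N\le h$ if $A$ is weak. For $0\le j<h$,
\[
\PP[N=j]\le(naq)^j\rho_0^{\,n-a-j}=o(d^he^{-ad}).
\]
The event that $A$ is weak and $N=h$ says that the nodes of $A$ have pairwise disjoint neighborhoods, each of size $k-1$. Its probability is
\[
\frac{(n-a)!}{(n-a-h)!\,((k-1)!)^a}\,\rho_1^h\,\rho_0^{\,n-a-h}\sim\frac{d^he^{-ad}}{((k-1)!)^a}=\Big(\frac\lambda n\Big)^a.
\]
Thus $A$ is weak and contains no edge with probability $(1+o(1))(\lambda/n)^a$. Multiplying by $\binom na\sim n^a/a!$ completes the proof. \hfill$\blacksquare$

\subsection{The Proof of Lemma \ref{lem:large}}

Passing to subsequences, we may assume that $K\to\infty$ or that $K$ is bounded. Only the first case is needed for the theorems of \cite{ZYG}.

\emph{Case 1: $K\to\infty$.} Let $m=\lfloor\varepsilon n/k\rfloor$. Given a weak set with size in $(\varepsilon n,n/2]$, choose $k$ disjoint sets of $m$ nodes outside it. Each node of the weak set has no neighbor in at least one of these $k$ sets. By the pigeonhole principle, there are disjoint sets $A$ and $B$ of $m$ nodes each with no edge between them.

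Fix disjoint sets $A$ and $B$ of size $m$, and reveal the objects of $A$ with $t=\sqrt{\min\{K,d\}}$. Then $t\to\infty$ and $x\le K^{-1/2}$. By (\ref{eq:tail}), $\PP[R\ge mK/2]\le(4/\sqrt K)^{mK/2}$. If $R<mK/2$, then $y\ge tm/(2n)$. So by (\ref{eq:miss}), the probability that no edge joins $A$ and $B$ is at most
\[
(4/\sqrt K)^{mK/2}+e^{-tm^2/(2n)}=e^{-\omega(n)}.
\]
There are at most $4^n$ pairs $(A,B)$, so a union bound finishes this case.

\emph{Case 2: $K$ is bounded.} Now $P=nK^2/d=o(n)$, so we can afford a union bound over subsets of the pool. Let $A$ be weak with size $a\in(\varepsilon n,n/2]$, and let $U$ be the set of its objects. Each object of $U$ has fewer than $k$ holders outside $A$. For large $n$, all outside neighbors of $A$ therefore lie in a set $T$ of exactly $kP$ nodes, disjoint from $A$. The remaining $b=n-kP-a\ge\varepsilon n$ nodes hold no object of $U$.

Fix $U$, $T$ and $A$, and put $\sigma=|U|/P$. The probability that the nodes of $A$ draw only from $U$, while those $b$ nodes avoid $U$, is at most
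\[
\big(\sigma^a(1-\sigma)^b\big)^K\le\binom{a+b}{a}^{-2},
\]
because $\binom{a+b}a\sigma^a(1-\sigma)^b\le1$ and $K\ge2$. There are $2^P\binom n{kP}=e^{o(n)}$ choices of $(U,T)$, and then $\binom{a+b}a$ choices of $A$ for each $a$. Since $\binom{a+b}a\ge2^{\min\{a,b\}}\ge2^{\varepsilon n}$, the total probability is at most $n\,e^{o(n)}2^{-\varepsilon n}\to0$. \hfill$\blacksquare$

\section{Conclusion and Future Work}\label{sec:con}

For fixed $k$, counting weak sets shows that minimum degree at least $k$, $k$-connectivity and $k$-robustness obey the same limit law in the uniform model with $K_n\ge2$. The law carries over to the binomial and general models under the concentration hypotheses of Theorems \ref{thm:b} and \ref{thm:g}. We have not tried to weaken those hypotheses. It would be interesting to extend the count to set sizes with a wide spread, where the mean alone need not determine the threshold.

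\begin{thebibliography}{99}

\bibitem{BG} S. R. Blackburn and S. Gerke, ``Connectivity of the uniform random intersection graph,'' \emph{Discrete Math.}, vol. 309, pp. 5130--5140, 2009.

\bibitem{BJR} M. Bloznelis, J. Jaworski, and K. Rybarczyk, ``Component evolution in a secure wireless sensor network,'' \emph{Networks}, vol. 53, pp. 19--26, 2009.

\bibitem{BR} M. Bloznelis and K. Rybarczyk, ``$k$-connectivity of uniform $s$-intersection graphs,'' \emph{Discrete Math.}, vol. 333, pp. 94--100, 2014.

\bibitem{ER} P. Erd\H{o}s and A. R\'enyi, ``On the strength of connectedness of a random graph,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol. 12, pp. 261--267, 1961.

\bibitem{EG} L. Eschenauer and V. Gligor, ``A key-management scheme for distributed sensor networks,'' in \emph{Proc. ACM CCS}, 2002.

\bibitem{GJ} E. Godehardt and J. Jaworski, ``Two models of random intersection graphs for classification,'' in \emph{Exploratory Data Analysis in Empirical Research}. Springer, 2003, pp. 67--81.

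\bibitem{JLR} S. Janson, T. {\L}uczak, and A. Ruci\'nski, \emph{Random Graphs}. Wiley, 2000.

\bibitem{KSS} M. Karo\'nski, E. R. Scheinerman, and K. B. Singer-Cohen, ``On random intersection graphs: The subgraph problem,'' \emph{Combin. Probab. Comput.}, vol. 8, pp. 131--159, 1999.

\bibitem{Ryb1} K. Rybarczyk, ``Diameter, connectivity, and phase transition of the uniform random intersection graph,'' \emph{Discrete Math.}, vol. 311, 2011.

\bibitem{Ryb2} K. Rybarczyk, ``Sharp threshold functions for random intersection graphs via a coupling method,'' \emph{Electron. J. Combin.}, vol. 18, P36, 2011.

\bibitem{Ryb3} K. Rybarczyk, ``The coupling method for inhomogeneous random intersection graphs,'' arXiv:1301.0466.

\bibitem{YM} O. Ya\u{g}an and A. M. Makowski, ``Zero-one laws for connectivity in random key graphs,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012; arXiv:0908.3644.

\bibitem{ZFS} H. Zhang, E. Fata, and S. Sundaram, ``Robustness of complex networks with implications for consensus and contagion,'' arXiv:1203.6119 (extended version of \cite{ZS}).

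\bibitem{ZS} H. Zhang and S. Sundaram, ``Robustness of complex networks with implications for consensus and contagion,'' in \emph{Proc. IEEE CDC}, 2012.

\bibitem{ZYG2} J. Zhao, O. Ya\u{g}an, and V. Gligor, ``$k$-connectivity in random key graphs with unreliable links,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015; arXiv:1206.1531.

\bibitem{ZYG3} J. Zhao, O. Ya\u{g}an, and V. Gligor, ``On $k$-connectivity and minimum vertex degree in random $s$-intersection graphs,'' in \emph{Proc. ANALCO}, 2015; arXiv:1409.6021.

\bibitem{ZYG} J. Zhao, O. Ya\u{g}an, and V. Gligor, ``On connectivity and robustness in random intersection graphs,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017; arXiv:1911.01822.

\end{thebibliography}

\end{document}
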